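\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwProg{Def}{def}{:}{}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}
\title{Multi-parametric matroids - An elementary proof by restriction to lines}
\author{Claude}
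\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a matroid of rank $k$ on $m$ elements whose weights are affine functions of $p\geq2$ parameters, where $p$ is fixed.
Hausbrandt and Ruzika showed that minimum weight bases for all parameter vectors can be found in time $\Oh{m^{2p}f(m)}$, where $f(m)$ is the cost of an independence test.
Their proof rests on the optimal construction of hyperplane arrangements in $\R^p$ and, thus, on the zone theorem.
We prove the same bound using only the greedy algorithm, sorting, and basic facts on polyhedra.
The idea is to restrict the problem to hyperplanes until only lines remain.
The proof needs no assumption on the weights.
It also shows that $\Oh{m^{2p-1}\sqrt{k}}$ bases suffice instead of $\Oh{m^{2p}}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Matroids go back to \cite{whitney} and are the structures on which the greedy algorithm finds a minimum weight basis, cf.\ \cite{oxley}.
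In a parametric matroid, the weights vary with one or more real parameters.
One then seeks a decomposition of the parameter set into regions, each with a basis that is optimal throughout.

The case of one parameter is well understood.
For $m$ elements and rank $k$, \cite{gusfield} bounded the number of basis changes by $\Oh{m\sqrt{k}}$, and the worst case is $\Theta(mk^{1/3})$ by \cite{dey} and \cite{eppstein}.
For algorithms, we refer to \cite{fse} and, in the bi-objective setting, to \cite{bachtler}.
Spanning trees with several weights per edge were studied by \cite{ganley} and \cite{seipp}.
For arbitrary matroids and $p$ parameters, the established approach constructs the arrangement of the hyperplanes on which two weights agree, or its dual zonotope, and finds a basis for each of the $\Oh{m^{2p}}$ cells, cf.\ \cite{onn2003,michini}.
The main theorem of \citet[Theorem~3.6]{hr} states that, for $p\geq2$, the problem can be solved in time $\Oh{m^{2p}f(m)}$, where $f(m)$ is the cost of an independence test.
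They build the arrangement with the algorithm of \cite{eos}, whose analysis requires the zone theorem in $\R^p$, cf.\ \cite{ess}.
They then show that the incidence graph of the cells is connected, bound its size by face counts, and traverse it with one test per cell.
The hyperplanes are assumed to be distinct and non-vertical.

This article proves their bound without any of these geometric results or assumptions.
Every cell has a facet, so every relevant basis can be found on one of the hyperplanes if ties are broken toward the correct side.
Repeating this step leaves $\Oh{m^{2p-2}}$ lines, each of which is swept with $\Oh{m^2}$ tests.
The regions are read off by a single rule: a hyperplane bounds a region if the region shows up on only one of its two sides.
This already proves the theorem whenever $f(m)=\Omega(\log m)$.
For cheaper tests, a short merging argument on the $m$ weight functions removes the cost of sorting from the sweep.

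Several ingredients are known, and we include their proofs.
The update of a basis by one test is standard and is also the pivot step of \cite{hr}.
The bound on the number of swaps along a line is due to \cite{gusfield}.
Reaching cells from their lower-dimensional faces is a classical device, cf.\ \cite{onn2007}, and \cite{przybylski} use a different recursion on the number of objectives.
The sweep uses symbolic perturbation (\cite{em}), the topological order of \cite{eg}, and the merging of levels after a split by slope, which comes from parallel algorithms for line arrangements, cf.\ \cite{abb,goodrich}.
Our contribution is to combine these ideas with the above rule so that no arrangement in the parameter space is needed.

Section~\ref{sec:prelims} fixes the notation and states the problem.
Section~\ref{sec:algos} contains the proof, and Section~\ref{sec:wsd} carries the result over to the weight set decomposition.

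\section{Preliminaries}\label{sec:prelims}
This section collects the definitions and two simple facts.
We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ by $S+e$ and $S-e$.
Arithmetic operations and comparisons have unit cost, and hidden constants may depend on $p$.

\textbf{Matroids.}
Let $\M$ be a matroid of rank $k\geq1$ on a set $E$ of $m$ elements, and let an independence test take time $f(m)\geq1$.
Given an ordering $\sigma$ of $E$, the \emph{greedy algorithm} scans $\sigma$ and keeps each element that preserves independence.
The result is a basis $B(\sigma)$, which consists of the elements that are not spanned by their predecessors.
It has minimum weight if the weights are non-decreasing along $\sigma$, cf.\ \cite{oxley}.

\begin{lemma}[Swap]\label{lem:swap}
Let $g$ directly follow $e$ in $\sigma$, let $\sigma'$ arise by transposing them, and let $B=B(\sigma)$.
If $e\in B$, $g\notin B$, and $B-e+g$ is independent, then $B(\sigma')=B-e+g$, and we speak of a \emph{swap}.
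Otherwise, $B(\sigma')=B$.
Which case occurs depends only on $e$, $g$, and the set $S$ of predecessors of $e$ in $\sigma$.
\end{lemma}
\begin{proof}
The element $e$ gains a predecessor, $g$ loses one, and all others keep theirs.
So only $e$ can leave the basis and only $g$ can enter it.
As all bases have the same size, nothing changes unless the three conditions hold.
If they hold, then $(B\cap S)+g$ is independent, so $g$ enters.
Finally, $g$ enters if and only if it is spanned by $S+e$ but not by $S$.
\end{proof}

\textbf{Multi-parametric matroids.}
Each $e\in E$ has a weight $w(e,\lambda)=a_e+b_e^\top\lambda$ for $\lambda\in\R^p$, where $a_e\in\mathbb{Q}$ and $b_e\in\mathbb{Q}^p$.
The weight of a basis $B$ is the affine function $w_B\coloneqq\sum_{e\in B}w(e,\cdot)$, which we store by its $p+1$ coefficients.

\begin{problem}[$p$-Parametric matroid problem]\label{prob}
Let $I\subseteq\R^p$ be a product of intervals.
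Decompose $I$ into subsets and find, for each subset, a basis that has minimum weight at all of its points.
\end{problem}

\begin{definition}[Regions and pieces]
The \emph{region} of a function $\varphi=w_B$ is the polyhedron
$R(\varphi)\coloneqq\{\lambda\in\R^p\colon \varphi(\lambda)\leq w_{B'}(\lambda)\text{ for all bases }B'\}$.
We call $\varphi$ a \emph{piece} (of the optimal value function $\min_B w_B$) if $R(\varphi)$ has non-empty interior.
\end{definition}

\begin{observation}\label{obs:regions}
The regions of the pieces cover $\R^p$.
If a basis $B$ is optimal at an interior point of $R(\varphi)$, then $w_B=\varphi$.
\end{observation}
Indeed, the union of these regions is closed and dense, and an affine function $w_B-\varphi$ with a local minimum of value zero vanishes identically.
To solve Problem~\ref{prob}, it is therefore enough to list the pieces, each with a basis and with linear inequalities that define its region.
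The subsets are the intersections of the regions with $I$, where a point lying in several regions is assigned to the first.

\begin{definition}[Cutting pairs and generic points]
For $e,g\in E$, let $h(e,g)\coloneqq\{\lambda\in\R^p\colon w(e,\lambda)=w(g,\lambda)\}$.
The ordered pair $(e,g)$ \emph{cuts} an affine subspace $A\subseteq\R^p$ if $w(g,\cdot)-w(e,\cdot)$ is not constant on $A$.
In this case, $A\cap h(e,g)$ is a hyperplane of $A$.
A point of $A$ that lies on none of these hyperplanes is \emph{generic in $A$}.
\end{definition}
The generic points are dense in $A$.
They are the points at which two weights agree only if they agree on all of $A$.

\section{Algorithms}\label{sec:algos}
We proceed in two steps.
The first algorithm reduces Problem~\ref{prob} to sweeps along lines.
The second performs such a sweep in time $\Oh{m^2f(m)}$.

\textbf{Algorithm 1.}
For an ordering $\sigma$, let $\sigma[\lambda]$ be the ordering of $E$ by non-decreasing weight at $\lambda$, with ties broken according to $\sigma$.
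For an affine subspace $A$, we want to list the set
$$\B(A,\sigma)\coloneqq\{B(\sigma[\lambda])\colon \lambda\text{ generic in }A\}.$$
For each pair $(e,g)$ that cuts $A$, fix a direction $d_{eg}$ parallel to $A$ in which $w(g,\cdot)-w(e,\cdot)$ strictly increases.
Let $\sigma_{eg}$ be the ordering of the elements $x\in E$ by non-decreasing slope $b_x^\top d_{eg}$, again with ties broken according to $\sigma$.

\begin{lemma}[Restriction]\label{lem:restrict}
Suppose that some pair cuts $A$.
\begin{enumerate}
\item[(a)] Let $(e,g)$ cut $A$ and let $\mu$ be generic in $A\cap h(e,g)$.
For all small $\delta>0$, the point $\mu+\delta d_{eg}$ is generic in $A$ and $\sigma[\mu+\delta d_{eg}]=\sigma_{eg}[\mu]$.
\item[(b)] The set $\B(A,\sigma)$ is the union of the sets $\B(A\cap h(e,g),\sigma_{eg})$ over all pairs $(e,g)$ that cut $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $\delta$, two weights at $\mu+\delta d_{eg}$ compare first by their values at $\mu$ and then by their slopes.
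Hence, the two orderings coincide.
If both values and slopes agree, the two weights agree on $A\cap h(e,g)$ and, as $d_{eg}$ is transversal to this hyperplane, on all of $A$.
This proves (a) and one inclusion of (b).

Conversely, let $\lambda$ be generic in $A$.
The strict inequalities between the weights at $\lambda$ define an open polyhedron $C$ in $A$ on which $\sigma[\cdot]$ is constant.
Since some pair cuts $A$, we have $C\neq A$.
So the closure of $C$ has a facet, defined by an inequality $w(e,\cdot)\leq w(g,\cdot)$ for which $(e,g)$ cuts $A$.
Choose $\mu$ in the relative interior of this facet and generic in $A\cap h(e,g)$.
Then $\mu+\delta d_{eg}\in C$ for small $\delta>0$, and (a) gives $\sigma[\lambda]=\sigma_{eg}[\mu]$.
\end{proof}

The recursion suggested by part (b) ends on lines.

\begin{lemma}[Sweep]\label{lem:sweep}
If $A$ is a line, then $\B(A,\sigma)$ consists of $\Oh{m\sqrt{k}}$ bases.
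They can be listed, together with their functions $w_B$, in time $\Oh{m^2(f(m)+\log m)}$.
\end{lemma}
\begin{proof}
Parametrize $A$ by a time $t\in\R$, so that the weights become $m$ lines in the plane.
Raise the line of the $i$-th element of $\sigma$ by $\varepsilon^{m+1-i}$ for an infinitesimal $\varepsilon>0$.
At each generic $t$, the perturbed lines are then strictly ordered as in $\sigma[t]$.
The crossing time of two non-parallel lines involves exactly their two powers of $\varepsilon$.
Thus, all crossing times are distinct, and any two can be compared in constant time.

Number the lines $1,\dotsc,m$ from bottom to top at $t=-\infty$ and run the greedy algorithm on this ordering.
Then sort the at most $\binom{m}{2}$ crossings and pass them from left to right.
Each crossing transposes two neighbors, so Lemma~\ref{lem:swap} updates $B$ and $w_B$ with at most one test and constant further work.
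At a generic $t$, exactly the swaps whose time for $\varepsilon=0$ is less than $t$ have taken place.
We therefore group the swaps by this time and report the initial basis and the basis after each group.

To count the swaps, divide $1,\dotsc,m$ into consecutive blocks of size $s\coloneqq\lceil\sqrt{k}\rceil$, the last possibly smaller, and index the blocks by $0,1,2,\dotsc$
At most $ms$ swaps take place within a block, as two lines cross at most once.
Every swap replaces a line by one with a larger number.
So the sum of the block indices of the elements of $B$ never decreases, and each swap between two blocks increases it.
This sum is at most $km/s$.
Hence, there are at most $ms+km/s\in\Oh{m\sqrt{k}}$ swaps.
\end{proof}

If no pair cuts $\R^p$, one run of the greedy algorithm solves Problem~\ref{prob}.
Algorithm~\ref{alg:main} handles all other instances.

\begin{algorithm}[t]
\Input{A matroid $\M$ with $p$-parametric weights, where $p\geq2$.}
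\Output{All pieces, each with a basis and its region.}
\Def{\textnormal{\textsc{Bases}}$(A,\sigma)$}{
  \lIf{no pair cuts $A$}{report $B(\sigma[\lambda])$ for some $\lambda\in A$}
  \lElseIf{$A$ is a line}{report $\B(A,\sigma)$ by a sweep}
  \lElse{call \textsc{Bases}$(A\cap h(e,g),\sigma_{eg})$ for each $(e,g)$ that cuts $A$}
}
Fix any ordering $\sigma$ of $E$\;
\For{each pair $(e,g)$ that cuts $\R^p$}{
  $W(e,g)\leftarrow\{w_B\colon B\text{ is reported by }\textsc{Bases}(h(e,g),\sigma_{eg})\}$\;
}
\For{each function $\varphi$ found}{
  Output a reported basis $B$ with $w_B=\varphi$ and the inequalities
  $w(e,\lambda)\leq w(g,\lambda)$ for all $(e,g)$ with $\varphi\in W(e,g)\setminus W(g,e)$\;
}
\caption{Restriction to lines.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Let $p\geq2$.
Algorithm~\ref{alg:main} solves Problem~\ref{prob} with $\Oh{m^{2p-2}}$ sweeps and $\Oh{m^{2p}}$ further time, not counting $\Oh{m^{2p-1}}$ further independence tests.
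\end{theorem}
\begin{proof}
We begin with correctness.
Near a generic point $\lambda$ of $\R^p$, the ordering $\sigma[\cdot]$ is constant.
So $B(\sigma[\lambda])$ defines a piece whose region has $\lambda$ in its interior, and $\lambda$ lies in no other region by Observation~\ref{obs:regions}.
Every piece arises in this way, since generic points are dense.
By Lemma~\ref{lem:restrict}(b) and induction, \textsc{Bases}$(A,\sigma)$ reports $\B(A,\sigma)$, possibly with repetitions, and the functions found are exactly the pieces.
By Lemma~\ref{lem:restrict}(a), a piece $\varphi$ belongs to $W(e,g)$ if and only if
\begin{equation}\label{eq:side}
\mu+\delta d_{eg}\in R(\varphi)\quad\text{for some $\mu$ generic in $h(e,g)$ and all small $\delta>0$.}
\end{equation}

Every inequality that is output for $\varphi$ holds on $R(\varphi)$.
Indeed, if $\varphi\in W(e,g)$, then $R(\varphi)$ contains a point with $w(e,\lambda)<w(g,\lambda)$.
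If it also contains a point with $w(e,\lambda)>w(g,\lambda)$, then its interior meets $h(e,g)$ and thus contains a generic point of $h(e,g)$.
In that case, \eqref{eq:side} gives $\varphi\in W(g,e)$, and the inequality is not output.

Conversely, every facet of $R(\varphi)$ is found.
A facet contains no generic point of $\R^p$, so it lies in a hyperplane $h(e,g)$.
We name the pair such that $w(e,\cdot)\leq w(g,\cdot)$ on $R(\varphi)$.
Then \eqref{eq:side} fails for $(g,e)$, whereas it holds for $(e,g)$ with $\mu$ in the relative interior of the facet.
Hence, the inequalities that are output for $\varphi$ define $R(\varphi)$.

We turn to the running time.
Each restriction lowers the dimension by one and has fewer than $m^2$ branches, so there are $\Oh{m^{2p-2}}$ calls.
Apart from a sweep, a call needs at most $m$ tests and $\Oh{m^2}$ time to set up its ordering and inspect all pairs.
By Lemma~\ref{lem:sweep}, a total of $N\in\Oh{m^{2p-1}\sqrt{k}}$ bases is reported.
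For each, we record the triple $(w_B,e,g)$, where $W(e,g)$ is the set being computed.
We sort the triples by $w_B$ and, for equal functions, by the unordered pair $\{e,g\}$.
One scan then yields the output.
Since $k\leq m$, this takes time $\Oh{N\log N}\subseteq\Oh{m^{2p}}$.
\end{proof}

The bound on $N$ also limits the size of the solution.

\begin{corollary}\label{cor:size}
The optimal value function has $\Oh{m^{2p-1}\sqrt{k}}$ pieces, and the same bound holds for the total number of facets of their regions.
\end{corollary}
\cite{dey} proved that the minimum weight basis of a one-parametric matroid changes $\Oh{mk^{1/3}}$ times.
Using this in place of the count in Lemma~\ref{lem:sweep} improves Corollary~\ref{cor:size} to $\Oh{m^{2p-1}k^{1/3}}$.
We do not need this improvement.

\begin{remark}[Storing the bases]
A sweep stores its initial basis and its list of swaps, and a reported basis is a position in this list.
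The bound of \cite{hr} needs a convention of this kind as well, unless $f(m)=\Omega(k)$, because writing out a basis takes time $k$ per cell.
Writing out all our bases takes time $\Oh{m^{2p-1}k^{3/2}}$, which lies in $\Oh{m^{2p}f(m)}$ already for $f(m)=\Omega(\sqrt{k})$.
\end{remark}

\textbf{Algorithm 2.}
So far, we have a running time of $\Oh{m^{2p}(f(m)+\log m)}$.
The logarithm comes from sorting all crossings in a sweep.
We avoid it by first identifying the few crossings that are swaps and sorting only these.

Consider the $m$ perturbed lines from the proof of Lemma~\ref{lem:sweep}.
Their \emph{$i$-th level} is the graph of the $i$-th smallest weight as a function of $t$, stored as a linked list of segments from left to right.
Each crossing is a common vertex of two consecutive levels, so the levels have at most $m^2$ segments in total.

\begin{lemma}[Levels]\label{lem:levels}
All levels can be computed in time $\Oh{m^2}$.
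\end{lemma}
\begin{proof}
For $m\geq2$, recursively compute the levels $F_1\leq F_2\leq\dotsb$ of the lines $1,\dotsc,\lfloor m/2\rfloor$ and the levels $G_1\leq G_2\leq\dotsb$ of the other lines.
The former lines start below the latter, so their slopes are at least as large.
Thus, $F_i-G_j$ is initially negative and non-decreasing.
As no two lines coincide, it has at most one zero $t_{ij}$, and we set $t_{ij}\coloneqq\infty$ if there is none.
Note that $t_{i+1,j}\leq t_{ij}\leq t_{i,j+1}$.

We treat the pairs $(i,j)$ by decreasing $i$ and, for fixed $i$, by increasing $j$.
Each level then meets its times $t_{ij}$ from left to right.
Keep one pointer per level, starting at its first segment.
To find $t_{ij}$, advance the pointer of $F_i$ or $G_j$, whichever segment ends first, until the two segments intersect or both are last.
This never skips the intersection: if only one of the two segments contains it, the other ends earlier.
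Pointers only move forward, so all $t_{ij}$ are found in time $\Oh{m^2}$.

Finally, at each finite $t_{ij}$, cut the two curves and exchange their continuations to the right.
The resulting $m$ curves no longer cross, so they are the levels of all lines.
The running time satisfies $T(m)=T(\lfloor m/2\rfloor)+T(\lceil m/2\rceil)+\Oh{m^2}$, which gives $T(m)\in\Oh{m^2}$.
\end{proof}

Algorithm~\ref{alg:sweep} processes the crossings in an order that is chronological on each level.
It calls a crossing \emph{ready} if it is the first unprocessed vertex on both of its levels.

\begin{algorithm}[t]
\Input{A matroid $\M$ and the $m$ perturbed lines of a sweep.}
\Output{The initial basis and the swaps from left to right.}
Compute the levels, the ordering at $t=-\infty$, and its greedy basis\;
\While{there is a ready crossing}{
  Transpose its two lines in the ordering and update the basis\;
  Mark the crossing if this was a swap\;
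}
Output the initial basis and the marked crossings, sorted by time\;
\caption{A sweep that sorts only the swaps.}
\label{alg:sweep}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $p\geq2$.
With the sweeps performed by Algorithm~\ref{alg:sweep}, Algorithm~\ref{alg:main} solves every instance of Problem~\ref{prob} in time $\Oh{m^{2p}f(m)}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:reduction}, it suffices to show that Algorithm~\ref{alg:sweep} finds the swaps of Lemma~\ref{lem:sweep} in time $\Oh{m^2f(m)}$.
The bases and their functions are then reported as before.

The leftmost unprocessed crossing is always ready, so all crossings are processed.
By induction, position $i$ of the current ordering holds the line that carries level $i$ directly after its processed vertices.
A ready crossing of the levels $i$ and $i+1$ thus transposes the positions $i$ and $i+1$, and Lemma~\ref{lem:swap} applies.
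The set $S$ of the first $i-1$ elements changes only at crossings of the levels $i-1$ and $i$.
These lie on level $i$, so exactly those to the left of the present crossing have been processed, and in chronological order.
Hence, $S$ is the same as in the sweep from left to right.
By the last claim of Lemma~\ref{lem:swap}, the marked crossings are exactly the swaps of that sweep.

The levels cost $\Oh{m^2}$ by Lemma~\ref{lem:levels}.
We keep the ready crossings on a stack.
Processing one changes the first unprocessed vertex on only two levels, so it takes at most one test and constant further time.
Sorting the $\Oh{m\sqrt{k}}$ marked crossings takes time $\Oh{m^{3/2}\log m}\subseteq\Oh{m^2}$.
\end{proof}

Every test concerns the current independent set after one insertion or one exchange.
For a connected graph with $n$ nodes, the dynamic trees of \cite{sleator} support these operations and the cycle test in time $\Oh{\log n}$.

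\begin{corollary}
For $p\geq2$, minimum spanning trees for all parameter vectors can be computed in time $\Oh{m^{2p}\log n}$.
\end{corollary}

A small instance illustrates how the regions are read off.

\begin{example}
Take the uniform matroid of rank one on $\{x,y,z\}$ with weights $0$, $\lambda_1$, and $\lambda_2$.
The line $h(x,y)=\{\lambda_1=0\}$ is swept twice, once with $x$ before $y$ and once with $y$ before $x$.
This gives $W(x,y)=\{\lambda_2,0\}$ and $W(y,x)=\{\lambda_2,\lambda_1\}$.
So the basis $\{x\}$ receives the inequality $0\leq\lambda_1$, and $\{y\}$ receives $\lambda_1\leq0$.
The basis $\{z\}$ appears on both sides and receives no inequality from this line.
\end{example}

\section{Application: Weight set decomposition}\label{sec:wsd}
In this section, we recover the bound of \cite{hr} for multi-objective matroids.
Let each element have a cost vector $c_e\in\mathbb{Q}^p$ with $p\geq2$, and call $c(B)\coloneqq\sum_{e\in B}c_e$ the \emph{image} of a basis $B$.
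The \emph{weight set} $\Lambda$ consists of the strictly positive vectors in $\R^p$ with coordinate sum one.
An image $y$ is \emph{extreme supported non-dominated} if it is the only image that minimizes $\lambda^\top y$ for some $\lambda\in\Lambda$.
Its \emph{weight set component} is the set of all $\lambda\in\Lambda$ for which it is a minimizer.

\begin{corollary}
All extreme supported non-dominated images and their weight set components can be computed in time $\Oh{m^{2p-2}f(m)}$.
\end{corollary}
\begin{proof}
Substituting $\lambda_p=1-\sum_{i<p}\lambda_i$ into the weights $\lambda^\top c_e$ gives an instance with $p-1$ parameters, in which $w_B$ and $c(B)$ determine each other and $\Lambda$ is an open simplex.
We compute its pieces by Theorem~\ref{thm:main}, or by one run of Algorithm~\ref{alg:sweep} if $p=2$.
By Observation~\ref{obs:regions}, the required images correspond to the pieces whose regions meet $\Lambda$, and the intersections are the components.
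To test a region, we maximize $\min_{i\leq p}\lambda_i$ over it and check whether the optimum is positive.
This is a linear program in fixed dimension, which can be solved in time linear in the number of constraints (\cite{megiddo}).
There are $\Oh{m^{2p-3}\sqrt{k}}$ constraints in total.
\end{proof}

\section{Conclusion}
The running time $\Oh{m^{2p}f(m)}$ for the multi-parametric matroid problem follows from restricting the problem to lines and sweeping them.
The argument covers degenerate weights and returns the maximal regions directly, with no cells to be merged afterwards.
By Corollary~\ref{cor:size}, the description of these regions is smaller than the running time by a factor of order at least $\sqrt{m}$.
It is natural to ask whether an equally simple algorithm can close this gap.

\end{document}
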